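\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf A Short Proof of Linear Convergence of the Variable Bregman
Proximal Gradient Method under Level-set Subdifferential Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhu, Deng, Li and Zhao proved that the variable Bregman proximal gradient
(VBPG) method converges linearly on a nonsmooth and nonconvex problem when a
level-set subdifferential error bound, or merely a value proximity error bound,
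holds at one accumulation point. We give a short, self-contained proof of this
theorem. The usual induction that confines the iterates to a ball is replaced by
one telescoping inequality for the distance to the accumulation point, truncated
at the radius of the ball. This inequality holds wherever the iterates lie. A
single summation then localizes the sequence, identifies its limit and gives
both linear rates.
\end{abstract}

\section{Introduction}\label{sec:intro}

We are concerned with the composite problem
\[
\mbox{(P)}\qquad \min_{x\in\R^n}\ F(x)=f(x)+g(x),
\]
in which $f$ is smooth, $g$ is lower semicontinuous (l.s.c.), and neither
function need be convex. The variable Bregman proximal gradient (VBPG) method,
which goes back to Cohen's auxiliary problem principle \cite{Cohen}, selects
\[
\mbox{(AP$_k$)}\qquad x^{k+1}\in\argmin_{x\in\R^n}
\Big\{\langle\nabla f(x^k),x-x^k\rangle+g(x)
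+\frac1{\epsilon^k}D^k(x^k,x)\Big\},
\]
with a Bregman distance $D^k$ that may change at every step. The proximal
gradient method and its variable metric versions are special cases.

Without strong convexity, linear rates for such methods usually come from an
error bound (EB), as in Luo and Tseng \cite{LT}, or from an inequality of
Polyak \cite{Polyak} and {\L}ojasiewicz \cite{Loj} type, such as the
Kurdyka--{\L}ojasiewicz (K{\L}) property \cite{ABS,BST,FGP}. Zhu, Deng, Li and
Zhao \cite{ZDLZ}, building on \cite{ZD}, use a weaker condition, the level-set
subdifferential EB. Their main theorem \cite[Theorem~3.1 with
Proposition~4.2]{ZDLZ} is the following. If this EB holds with exponent
$\gamma\in(0,1]$ at one accumulation point $\bar x$ of $\{x^k\}$, then
$F(x^k)\to F(\bar x)$ $Q$-linearly, $x^k\to\bar x$ $R$-linearly, and $\bar x$ is
a proximal critical point. The same is true under a still weaker condition on
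the iterates, the value proximity error bound (VP-EB).

The difficulty is that the EB is available only in a ball $\B(\bar x;\eta)$,
which the sequence might leave infinitely often. In \cite{ZDLZ} this is excluded
by an induction of the kind used by Attouch, Bolte and Svaiter \cite{ABS}, and
the rates are derived afterwards. Capture arguments of this sort remain the
standard tool \cite{FGP,RB,LMS}. This raises a question: {\it can the distance
to $\bar x$ be estimated without first proving that the iterates stay near
$\bar x$?}

It can, by following the truncated distance $\min\{\|x^k-\bar x\|,\eta\}$. A
step can reduce this quantity only if it ends in the ball, and those are exactly
the steps that the EB controls. The resulting proof has two features.
\begin{itemize}
\item[(i)] It has no capture induction, no recursion between consecutive step
lengths and no Cauchy sequence argument. Finite length of the trajectory is a
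by-product and is never used.
\item[(ii)] It uses no envelope function and no subdifferential calculus. Apart
from definitions and elementary analysis, it needs only the quadratic Taylor
bound for a function with Lipschitz gradient.
\end{itemize}
The one-step estimates below are standard. The contribution is the truncation
argument in the proof of Theorem~\ref{thm:vp}, which we have not seen in earlier
work.

Section~\ref{sec:pre} fixes the setting and analyses one step of the method.
Section~\ref{sec:conv} proves linear convergence under the VP-EB, and
Section~\ref{sec:ls} deduces it under the level-set subdifferential EB.
Section~\ref{sec:lit} compares the argument with known proofs and credits its
ingredients.

\section{Notations and preliminaries}\label{sec:pre}

The norm on $\R^n$ is Euclidean, $\B(\bar x;\eta)$ is the open ball with center
$\bar x$ and radius $\eta$, and $\dist(x,\emptyset)=\infty$. Given
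$\bar x\in\dom F$ and $\eta,\nu>0$, we write $\bar F=F(\bar x)$ and
\[
[F\le\bar F]=\{x:F(x)\le\bar F\},\qquad
\mathfrak B(\bar x;\eta,\nu)=\{x\in\B(\bar x;\eta):\bar F<F(x)<\bar F+\nu\}.
\]

\begin{definition}[\cite{RW}]
For $x\in\dom F$, the proximal subdifferential $\partial_PF(x)$ consists of the
vectors $\xi$ for which there is $\rho>0$ such that
\[
F(u)\ge F(x)+\langle\xi,u-x\rangle-\rho\|u-x\|^2
\quad\mbox{for all $u$ near $x$.}
\]
We call $x$ a proximal critical point if $0\in\partial_PF(x)$.
\end{definition}
Since $\partial_PF(x)$ is contained in the limiting subdifferential, a proximal
critical point is also a limiting critical point.

\begin{assumption}\label{A1}
The functions $f,g:\R^n\to(-\infty,\infty]$ are proper and l.s.c. The set
$\dom f$ is convex, and $f$ is differentiable on it with $L$-Lipschitz gradient.
All sets $\{x:F(x)\le t\}$, $t\in\R$, are bounded.
\end{assumption}

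\begin{assumption}\label{A2}
For every $k$ we have $0<\underline\epsilon\le\epsilon^k\le\overline\epsilon$ and
\[
D^k(x,y)=K^k(y)-K^k(x)-\langle\nabla K^k(x),y-x\rangle,
\]
where $K^k$ is $m$-strongly convex and has an $M$-Lipschitz gradient.
\end{assumption}

These are the hypotheses of \cite{ZDLZ}, without the convexity of $\dom g$
assumed there. If a function $h$ has an $\ell$-Lipschitz gradient on a convex
set containing $x$ and $y$, integration along the segment gives
\begin{equation}\label{eq:taylor}
|h(y)-h(x)-\langle\nabla h(x),y-x\rangle|\le\frac\ell2\|y-x\|^2 .
\end{equation}
Together with strong convexity, this yields
$\frac m2\|y-x\|^2\le D^k(x,y)\le\frac M2\|y-x\|^2$.

From now on $\{x^k\}$ is any sequence generated by VBPG. Its terms lie in
$\dom f$, since (AP$_k$) evaluates $\nabla f(x^k)$. They lie in $\dom g$ for
$k\ge1$, so after discarding $x^0$ if necessary, every $F(x^k)$ is finite. Put
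\[
s_k=\|x^{k+1}-x^k\|,\qquad
a=\frac12\Big(\frac m{\overline\epsilon}-L\Big),\qquad
b=\frac12\Big(\frac M{\underline\epsilon}+L\Big).
\]
The step size condition $\overline\epsilon<m/L$ means that $a>0$.

\begin{lemma}[One step of VBPG]\label{lem:step}
Under Assumptions~\ref{A1} and~\ref{A2}, for every $k$,
\begin{gather}
F(x^{k+1})+as_k^2\le F(u)+b\|u-x^k\|^2\qquad\forall u\in\R^n,\label{eq:comp}\\
\dist\big(0,\partial_PF(x^{k+1})\big)\le 2bs_k.\label{eq:sub}
\end{gather}
\end{lemma}

\begin{proof}
For $u\in\dom f$ let
\[
H(u)=\frac1{\epsilon^k}D^k(x^k,u)
-\big[f(u)-f(x^k)-\langle\nabla f(x^k),u-x^k\rangle\big].
\]
Then $\nabla H$ is $2b$-Lipschitz and vanishes at $x^k$. By \eqref{eq:taylor}
and the bounds on $D^k$, we have $a\|u-x^k\|^2\le H(u)\le b\|u-x^k\|^2$. On
$\dom f$ the objective of (AP$_k$) equals $F+H-f(x^k)$, so
\[
F(x^{k+1})+H(x^{k+1})\le F(u)+H(u)\qquad\forall u\in\dom f.
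\]
Inserting the two bounds on $H$ gives \eqref{eq:comp}. Applying instead
\eqref{eq:taylor} to $H$ at $x^{k+1}$ gives
\[
F(u)\ge F(x^{k+1})-\langle\nabla H(x^{k+1}),u-x^{k+1}\rangle-b\|u-x^{k+1}\|^2 .
\]
Both conclusions are trivial for $u\notin\dom f$, where $F(u)=\infty$. Hence
$-\nabla H(x^{k+1})\in\partial_PF(x^{k+1})$, and this vector has norm at most
$2bs_k$.
\end{proof}

\section{Convergence analysis of VBPG}\label{sec:conv}

We begin with what holds without any error bound.

\begin{proposition}[Accumulation points]\label{prop:acc}
Let Assumptions~\ref{A1} and~\ref{A2} hold with $\overline\epsilon<m/L$. Then
$\{x^k\}$ is bounded. Every accumulation point $\bar x$ is a proximal critical
point, and the gaps $r_k=F(x^k)-F(\bar x)$ satisfy
\begin{equation}\label{eq:dec}
as_k^2\le r_k-r_{k+1},\qquad r_k\downarrow0 .
\end{equation}
\end{proposition}

\begin{proof}
Taking $u=x^k$ in \eqref{eq:comp} gives $as_k^2\le F(x^k)-F(x^{k+1})$. So
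$\{F(x^k)\}$ is nonincreasing and $\{x^k\}$ stays in a bounded level set. Along
a subsequence tending to $\bar x$, lower semicontinuity and \eqref{eq:comp} give
\[
F(\bar x)\le\lim_{k\to\infty}F(x^k)\le F(u)+b\|u-\bar x\|^2
\qquad\forall u\in\R^n .
\]
Thus $F(\bar x)$ is finite and $0\in\partial_PF(\bar x)$. The choice $u=\bar x$
shows that $F(x^k)\to F(\bar x)$.
\end{proof}

\begin{definition}[Value proximity error bound \cite{ZDLZ}]
The VP-EB holds at an accumulation point $\bar x$ of $\{x^k\}$, with constants
$\kappa,\eta,\nu>0$, if
\begin{equation}\label{eq:vp}
F(x^{k+1})-\bar F\le\kappa s_k^2
\qquad\mbox{whenever }x^{k+1}\in\mathfrak B(\bar x;\eta,\nu).
\end{equation}
\end{definition}

We can now prove \cite[Theorem~3.1]{ZDLZ} directly.

\begin{theorem}[Linear convergence under the VP-EB]\label{thm:vp}
Let Assumptions~\ref{A1} and~\ref{A2} hold with $\overline\epsilon<m/L$, and let
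the VP-EB hold at an accumulation point $\bar x$ of $\{x^k\}$. Put
\[
r_k=F(x^k)-\bar F,\qquad \beta=\frac{\kappa}{\kappa+a}\in(0,1),\qquad
C=\frac1{\sqrt a\,(1-\sqrt\beta)},
\]
and let $k_0$ be any index with $r_{k_0}<\min\{\nu,\eta^2/C^2\}$; one exists by
\eqref{eq:dec}. Then for all $k\ge k_0$:
\begin{itemize}
\item[\rm(i)] $r_{k+1}\le\beta r_k$;
\item[\rm(ii)] $\|x^k-\bar x\|\le C\sqrt{r_k}
\le C\sqrt{r_{k_0}}\,(\sqrt\beta)^{k-k_0}$;
\item[\rm(iii)] $\sum_{i\ge k}s_i\le C\sqrt{r_k}$.
\end{itemize}
Thus $\{F(x^k)\}$ converges $Q$-linearly to $\bar F$, while $\{x^k\}$ has finite
length and converges $R$-linearly to the proximal critical point $\bar x$.
\end{theorem}

\begin{proof}
Let $d_k=\min\{\|x^k-\bar x\|,\eta\}$. We claim that
\begin{equation}\label{eq:key}
d_k-d_{k+1}\le C\big(\sqrt{r_k}-\sqrt{r_{k+1}}\big)\qquad\forall k\ge k_0 .
\end{equation}
If $x^{k+1}\notin\B(\bar x;\eta)$, then $d_{k+1}=\eta\ge d_k$, and
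\eqref{eq:key} holds because its right side is nonnegative. If
$x^{k+1}\in\B(\bar x;\eta)$, then $r_{k+1}\le\kappa s_k^2$: this is
\eqref{eq:vp} when $0<r_{k+1}<\nu$, and it is trivial when $r_{k+1}=0$. Combining
it with $as_k^2\le r_k-r_{k+1}$, we get
\begin{equation}\label{eq:in}
r_{k+1}\le\beta r_k,\qquad
s_k\le\sqrt{r_k/a}=C\big(\sqrt{r_k}-\sqrt{\beta r_k}\big)
\le C\big(\sqrt{r_k}-\sqrt{r_{k+1}}\big).
\end{equation}
Since $d_k-d_{k+1}\le\|x^k-\bar x\|-\|x^{k+1}-\bar x\|\le s_k$ in this case, the
claim follows.

Summing \eqref{eq:key} gives $d_k\le d_j+C\sqrt{r_k}$ for $j>k\ge k_0$. As
$\bar x$ is an accumulation point, $\liminf_j d_j=0$. Therefore
\[
d_k\le C\sqrt{r_k}<\eta\qquad\forall k\ge k_0 .
\]
So $\|x^k-\bar x\|=d_k<\eta$ for all $k\ge k_0$, and \eqref{eq:in} holds for all
these $k$. This proves (i) and (ii), and summing the bound on $s_k$ gives (iii).
\end{proof}

\begin{remark}
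The factor $\beta$ and the geometric bound in (ii) are those of \cite{ZDLZ}. The
index $k_0$ is now determined by the function value alone, with no requirement
that $x^{k_0}$ be close to $\bar x$. Finite termination needs no separate
treatment: by (ii), each $x^k$ with $k\ge k_0$ either lies in
$\mathfrak B(\bar x;\eta,\nu)$ or equals $\bar x$.
\end{remark}

\section{Level-set subdifferential error bound and linear convergence of VBPG}
\label{sec:ls}

The VP-EB refers to the iterates. The next condition involves only $F$.

\begin{definition}[Level-set subdifferential error bound \cite{ZDLZ}]
The level-set subdifferential EB holds at $\bar x\in\dom F$, with exponent
$\gamma>0$ and constants $c_1,\eta,\nu>0$, if
\begin{equation}\label{eq:ls}
\dist^\gamma\big(x,[F\le\bar F]\big)\le c_1\dist\big(0,\partial_PF(x)\big)
\qquad\forall x\in\mathfrak B(\bar x;\eta,\nu).
\end{equation}
\end{definition}

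\begin{theorem}[Linear convergence under the level-set subdifferential EB]
\label{thm:ls}
Let Assumptions~\ref{A1} and~\ref{A2} hold with $\overline\epsilon<m/L$, and let
\eqref{eq:ls} hold with $\gamma\in(0,1]$ at an accumulation point $\bar x$ of
$\{x^k\}$. Then the VP-EB holds at $\bar x$ with the same $\eta,\nu$ and
\[
\kappa=b\,\big(1+2bc_1\eta^{1-\gamma}\big)^2 .
\]
Consequently all conclusions of Theorem~\ref{thm:vp} hold.
\end{theorem}

\begin{proof}
Let $x^{k+1}\in\mathfrak B(\bar x;\eta,\nu)$. The set $[F\le\bar F]$ is closed
and contains $\bar x$, so it has a point $u$ nearest to $x^{k+1}$, at a distance
$\delta<\eta$. By \eqref{eq:ls} and \eqref{eq:sub},
\[
\delta\le\eta^{1-\gamma}\delta^\gamma\le2bc_1\eta^{1-\gamma}s_k .
\]
Since $F(u)\le\bar F$, inequality \eqref{eq:comp} gives
\[
F(x^{k+1})-\bar F\le b\|u-x^k\|^2\le b(\delta+s_k)^2\le\kappa s_k^2 .\qedhere
\]
\end{proof}

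\section{Connections with known proofs in the literature}\label{sec:lit}

\subsection{Other ways to localize the iterates}

The proof in \cite{ZDLZ} rests on Proposition~3.2 there. It chooses an iterate
that is close to $\bar x$ in both position and value. Concavity of the square
root and the arithmetic--geometric mean inequality give the recursion
\[
2s_k\le s_{k-1}+\frac{2\sqrt\kappa}{a}\big(\sqrt{r_k}-\sqrt{r_{k+1}}\big)
\]
as long as $x^k\in\mathfrak B(\bar x;\eta,\nu)$. This is summed inside an
induction that keeps the next iterate in that set. Finite length and convergence
follow, and a second, geometric, summation gives the $R$-linear rate.
Inequality \eqref{eq:key} replaces all of these steps. That proof also needs
$r_k\to0$, whereas \cite[Proposition~3.1(iii)]{ZDLZ} records only
$\lim r_k\ge0$; Proposition~\ref{prop:acc} supplies the equality.

Three other routes are available.
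\begin{itemize}
\item[(a)] One can run the capture induction with a geometric bound on the
steps, in the manner of Polyak \cite{Polyak}. A recent instance, under different
hypotheses, is \cite[Theorem~3.4]{LMS}. This avoids the recursion, but keeps the
choice of a nearby starting iterate, the induction, and the identification of
the limit through finite length.
\item[(b)] The uniformization lemma of Bolte, Sabach and Teboulle \cite{BST}
replaces the induction by a covering argument; see \cite[Lemma~3.1]{WLHLL} for a
version with level-set subdifferential EBs. It requires the hypothesis at every
accumulation point, whereas Theorems~\ref{thm:vp} and~\ref{thm:ls} assume it at
one.
\item[(c)] For prox-regular $F$, the level-set subdifferential EB with
$\gamma\le1$ implies the K{\L} property \cite[Proposition~3.1]{WLHLL}, and one
may then quote \cite{ABS,FGP}. The induction is still present in the quoted
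results. Moreover, the implication fails for general l.s.c.\ functions
\cite[Example~5.2]{ZDLZ}.
\end{itemize}

\subsection{Origin of the ingredients}

Reading (AP$_k$) as the minimization of $F+H$, that is, as a Bregman proximal
point step with kernel $K^k/\epsilon^k-f$, is a known device; see Ahookhosh,
Themelis and Patrinos \cite{ATP}. Testing the subproblem at $\bar x$ to obtain
convergence of the values is standard \cite{ABS,BST}. The contraction in
\eqref{eq:in} follows the scheme of Luo and Tseng \cite{LT}, which combines
sufficient decrease, a cost-to-go estimate and an error bound. The proof of
Theorem~\ref{thm:ls} is a streamlined form of that of
\cite[Proposition~4.2]{ZDLZ}, from which the choice of $u$ is taken.

Bounding displacement by the decrease of a power of $F-\bar F$ is
{\L}ojasiewicz's idea. An estimate like Theorem~\ref{thm:vp}(ii) appears under
the K{\L} property in \cite{FGP}, where it is derived once convergence is known.
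The truncation allows that estimate to be proved first, and convergence to be
read off from it.

\begin{thebibliography}{99}

\bibitem{ATP} Ahookhosh, M., Themelis, A. and Patrinos, P. (2021). A Bregman
forward-backward linesearch algorithm for nonconvex composite optimization:
superlinear convergence to nonisolated local minima. {\sl SIAM Journal on
Optimization, 31}(1), 653--685.

\bibitem{ABS} Attouch, H., Bolte, J. and Svaiter, B. F. (2013). Convergence of
descent methods for semi-algebraic and tame problems: proximal algorithms,
forward-backward splitting, and regularized Gauss--Seidel methods.
{\sl Mathematical Programming, 137}, 91--129.

\bibitem{BST} Bolte, J., Sabach, S. and Teboulle, M. (2014). Proximal
alternating linearized minimization for nonconvex and nonsmooth problems.
{\sl Mathematical Programming, 146}, 459--494.

\bibitem{Cohen} Cohen, G. (1980). Auxiliary problem principle and decomposition
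of optimization problems. {\sl Journal of Optimization Theory and Applications,
32}(3), 277--305.

\bibitem{FGP} Frankel, P., Garrigos, G. and Peypouquet, J. (2015). Splitting
methods with variable metric for Kurdyka--{\L}ojasiewicz functions and general
convergence rates. {\sl Journal of Optimization Theory and Applications,
165}(3), 874--900.

\bibitem{LMS} Liu, P., Mordukhovich, B. and Shen, H. (2026). Convergence
analysis for a class of nonmonotone descent methods in nonconvex optimization.
{\sl arXiv:2612.26320}.

\bibitem{Loj} {\L}ojasiewicz, S. (1963). Une propri\'et\'e topologique des
sous-ensembles analytiques r\'eels. In {\sl Les \'Equations aux D\'eriv\'ees
Partielles}, CNRS, Paris, 87--89.

\bibitem{LT} Luo, Z.-Q. and Tseng, P. (1993). Error bounds and convergence
analysis of feasible descent methods: a general approach. {\sl Annals of
Operations Research, 46}, 157--178.

\bibitem{Polyak} Polyak, B. T. (1963). Gradient methods for minimizing
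functionals (in Russian). {\sl Zh. Vychisl. Mat. Mat. Fiz., 3}(4), 643--653.

\bibitem{RB} Rebjock, Q. and Boumal, N. (2023). Fast convergence to non-isolated
minima: four equivalent conditions for $\mathrm C^2$ functions.
{\sl arXiv:2303.00096}.

\bibitem{RW} Rockafellar, R. T. and Wets, R. J.-B. (1998). {\sl Variational
Analysis}. Springer.

\bibitem{WLHLL} Wang, Y., Li, S., Hu, Y., Li, M. and Li, X. (2023). The behavior
of error bounds via Moreau envelopes. {\sl arXiv:2308.08735}.

\bibitem{ZD} Zhu, D. and Deng, S. (2019). A variational approach on level sets
and linear convergence of variable Bregman proximal gradient method for
nonconvex optimization problems. {\sl arXiv:1905.08445}.

\bibitem{ZDLZ} Zhu, D., Deng, S., Li, M. and Zhao, L. (2020). Level-set
subdifferential error bounds and linear convergence of variable Bregman proximal
gradient method. {\sl arXiv:2008.13627}. Journal version: {\sl Journal of
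Optimization Theory and Applications, 189}(3) (2021), 889--918. Statement
numbers refer to the arXiv version.

\end{thebibliography}
\end{document}
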